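# Stein Variational Gradient Descent Need Not Follow Its Gradient Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein variational gradient descent (SVGD) is usually analyzed through a Vlasov equation, the gradient flow of KL divergence that Liu (2017) identified as its large sample limit. We determine exactly which kernels make this identification valid. On $\mathbb R^d$, the continuous time particle system follows the Vlasov equation for all smooth targets if and only if compactly supported functions are dense in the reproducing kernel Hilbert space. Matérn kernels have this property, while Gaussian and inverse multiquadric kernels do not. For the latter two we construct a smooth target, arbitrarily close to a Gaussian, on which the Vlasov flow converges but $n$ particles drawn from any Gaussian stay frozen up to time $\exp(n^{1/d}/\log^2 n)$. On the line, we also locate the growth of the score at which the limit breaks down.

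## 1 Introduction

SVGD [2] approximates a distribution by moving particles along a velocity field in a reproducing kernel Hilbert space (RKHS). Liu [1] analyzed it in two steps. As the number of particles grows, their empirical measure approaches a population dynamics. That dynamics, which in continuous time is a Vlasov equation, then decreases the KL divergence to the target. The first step was proved under a boundedness condition suited to compact domains, and its extension to general domains was left open.

Gorham, Raj and Mackey [3] extended the first step to Lipschitz scores on $\mathbb R^d$ in discrete time. Lu, Lu and Nolen [4] proved it in continuous time for a class of potentials of polynomial growth, and noted that their assumptions are not sharp. Quantitative and long time estimates followed [5–9]. As far as we know, all such results on $\mathbb R^d$ restrict the growth of the score or of its derivative, and no smooth target was known for which the limit fails at a finite time from i.i.d. particles. One might expect integrability of the score to suffice, as in the law of large numbers.

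We show that the answer depends on the kernel. If compactly supported functions are dense in the RKHS, no growth condition is needed. Otherwise no integrability condition suffices: for a suitable target, the particles follow the Vlasov equation of a smaller RKHS. For Gaussian and inverse multiquadric kernels the smaller space is zero, so the limit does not move at all.

The construction puts thin, low, steep walls in the tails of the potential. They barely affect the population, but they trap individual particles. An analytic velocity field that cannot move the trapped particles cannot move the others either. Trapping by small oscillations of an energy is a known effect in mechanics [10]. Here the kernel transmits it from a vanishing fraction of the particles to the whole system.

## 2 Stein Variational Gradient Descent (SVGD)

The target $\nu_p$ has density $p\propto e^{-V}$ on $\mathbb R^d$, with $V\in C^2$ bounded below. Let $\mathcal H_0$ be the RKHS of a kernel $k$, and let $\mathcal H=\mathcal H_0^d$. We assume throughout that $k$ is strictly positive definite and that $\partial_x^\alpha\partial_y^{\alpha'}k$ is bounded and continuous for $|\alpha|,|\alpha'|\le2$. By the reproducing property, there is $B\ge1$ with
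$$|\phi|,\ |\nabla\phi|,\ |\nabla\cdot\phi|,\ |\nabla(\nabla\cdot\phi)|\ \le\ B\|\phi\|\qquad(\phi\in\mathcal H).$$

The Stein operator is $\mathcal S_p\phi=-\nabla V\cdot\phi+\nabla\cdot\phi$. When $\mathbb E_\mu|\nabla V|<\infty$, the SVGD direction $\phi^*_{\mu,p}\in\mathcal H$ is defined by $\langle\phi^*_{\mu,p},\phi\rangle=\mathbb E_\mu[\mathcal S_p\phi]$. Its norm is the Stein discrepancy $\mathbb D(\mu\,\|\,\nu_p)$.

Let $x_0^1,x_0^2,\dots$ be i.i.d. from a law $\mu_0$ with $\mathbb E_{\mu_0}V<\infty$. The $n$-particle system starts from the first $n$ points and solves
$$\dot x_t^i=v_t^n(x_t^i),\qquad v_t^n=\phi^*_{\hat\mu_t^n,p}=\frac1n\sum_{l=1}^n\big[-\nabla V(x_t^l)k(x_t^l,\cdot)+\nabla_1k(x_t^l,\cdot)\big],\tag{1}$$
where $\hat\mu^n_t$ is the empirical measure. We use the bounded Lipschitz metric $\mathrm{BL}$ for weak convergence.

Every $v\in L^2_{\rm loc}([0,\infty);\mathcal H)$ generates a flow $X^v_t$. With $L=B\int_0^t\|v_s\|ds$, Grönwall's inequality gives
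$$|X^v_t(x)-x|\le L,\qquad e^{-L}|x-y|\le|X^v_t(x)-X^v_t(y)|\le e^L|x-y|.\tag{2}$$
The *Vlasov equation* $\partial_tq_t=-\nabla\cdot(\phi^*_{q_t,p}q_t)$ of [1], written with pushforwards, is
$$\mu_t=X_t^v\mu_0,\qquad v_t=\phi^*_{\mu_t,p}.\tag{3}$$
For a closed subspace $\mathcal G\subseteq\mathcal H$, the *Vlasov equation in $\mathcal G$* replaces $\phi^*_{\mu_t,p}$ by its orthogonal projection onto $\mathcal G$.

We also need some facts about kernels $k(x,y)=\int e^{i\xi\cdot(x-y)}f(\xi)d\xi$ with a *spectral density* $f>0$. The function $u(x)=\int e^{i\xi\cdot x}\hat u(\xi)d\xi$ has $\|u\|^2=\int|\hat u|^2/f$. Uniqueness of Fourier transforms then shows that
$$u\in\mathcal H_0,\ \hat u\ne0\text{ a.e.}\quad\Longrightarrow\quad\text{the translates of $u$ span a dense subspace of }\mathcal H_0.\tag{4}$$

The *Gaussian* kernel $e^{-|x-y|^2/2}$ has $f\propto e^{-|\xi|^2/2}$. The *inverse multiquadric* (IMQ) kernel is
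$$(1+|x-y|^2)^{-\beta}=\frac1{\Gamma(\beta)}\int_0^\infty t^{\beta-1}e^{-t}e^{-t|x-y|^2}dt,\qquad\beta>0.$$
Taking Fourier transforms and keeping only $t\in[|\xi|/2+1,|\xi|/2+2]$ gives $f(\xi)\ge c_\varepsilon e^{-(1+\varepsilon)|\xi|}$ for every $\varepsilon>0$.

We call $k$ *analytic* if, for some $\rho,M>0$, every $u\in\mathcal H_0$ extends holomorphically to $\{|\mathrm{Im}\,z|<\rho\}$ with $|u|\le M\|u\|$. By Cauchy–Schwarz, $|u(z)|^2\le\|u\|^2\int e^{-2\xi\cdot\mathrm{Im}z}f(\xi)d\xi$. So the Gaussian kernel is analytic for any $\rho$, with $M=e^{\rho^2}$, and the IMQ kernel is analytic for any $\rho<1/2$.

## 3 Large Sample Limits of SVGD Dynamics

We first describe the limit points of the particle system (Section 3.1) and characterize the kernels for which they always solve (3) (Section 3.2). We then show how long analytic kernels can stay frozen (Section 3.3) and which targets allow this (Section 3.4). Section 3.5 compares with Langevin dynamics. Proofs not given here are in the Appendix.

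### 3.1 Limit Points and the Vlasov Process

**Lemma 3.1.** *System (1) has a unique global solution, and*
$$\int_0^T\|v^n_t\|^2dt\le2\big(\mathbb E_{\hat\mu_0^n}V-\inf V\big)+B^2T.\tag{5}$$
*Almost surely, every subsequence has a further subsequence along which, for every $T$, $v^n$ converges weakly in $L^2(0,T;\mathcal H)$ to some $v$, and $\sup_{t\le T}\mathrm{BL}(\hat\mu_t^n,\mu_t)\to0$ with $\mu_t=X^v_t\mu_0$. For any such limit and any $\phi\in\mathcal H$ with $|\nabla V||\phi|$ bounded,*
$$\langle v_t,\phi\rangle=\mathbb E_{\mu_t}[\mathcal S_p\phi]\quad\text{for a.e. }t.\tag{6}$$

We call $(\mu_t,v_t)$ a *limit point*. It is a *weak Vlasov solution* if (6) holds for all $\phi$ in a dense subspace of $\mathcal H$. This is equivalent to (3) whenever $\mathbb E_{\mu_t}|\nabla V|<\infty$ for a.e. $t$.

Our examples on $\mathbb R^d$ come from a class on which (3) is well behaved. Let $\mathcal T$ be the set of targets with
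$$V(x)=\tfrac12|x|^2+W(x),\qquad W\in C^\infty\text{ bounded},\qquad\int\big(e^{a|\nabla W|}-1\big)dx<\infty\ \text{ for all }a>0.$$
Gaussian initial laws are always taken to be nondegenerate.

**Proposition 3.2.** *Let $p\in\mathcal T$ and let $\mu_0$ be Gaussian.*

1. *For every $v$, $|\nabla V|$ is integrable under $X^v_t\mu_0$. The Vlasov equation in any closed subspace $\mathcal G$ has a unique global solution. Its velocity is continuous in $t$, and $\frac d{dt}\mathrm{KL}(\mu_t\,\|\,\nu_p)=-\|v_t\|^2$.*
2. *If $\mathcal G=\mathcal H$ and $k$ has a spectral density $f>0$, then $\mu_t\Rightarrow\nu_p$ as $t\to\infty$.*

### 3.2 Kernels for Which the Vlasov Limit Holds

Let $\mathcal H_c$ be the closure in $\mathcal H$ of its compactly supported elements. Equation (6) determines the component of the limiting velocity in $\mathcal H_c$. Our main theorem shows that an arbitrarily small perturbation of a Gaussian target can remove all the rest.

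**Theorem 3.3.** *Let $\delta>0$ and let $\Psi:[0,\infty)\to[0,\infty)$ be nondecreasing. There is $p\in\mathcal T$ with*
$$0\le W\le\delta,\qquad\int_{\{W>0\}}\Psi(|\nabla W|)\,dx\le\delta,\tag{7}$$
*such that for every Gaussian $\mu_0$, almost surely,*
$$\sup_{t\le T}\mathrm{BL}(\hat\mu^n_t,\mu^c_t)\to0\quad\text{for every }T,$$
*where $\mu_t^c$ solves the Vlasov equation in $\mathcal H_c$.*

**Corollary 3.4.** *The following are equivalent.*

(a) *$\mathcal H_c=\mathcal H$.*

(b) *For all $V$ and $\mu_0$ as in Section 2, almost surely every limit point is a weak Vlasov solution.*

(c) *For every $p\in\mathcal T$ and every Gaussian $\mu_0$, almost surely $\hat\mu_t^n$ converges weakly to the solution of (3) for all $t$.*

*Proof.* Lemma 3.1 gives (a)⇒(b), and Proposition 3.2(1) gives (b)⇒(c).

Assume (c) and take $p$ from Theorem 3.3. Then $\mu_t^c=\mu_t$ for every Gaussian $\mu_0$. Comparing derivatives of the KL divergence at $t=0$, we see that projection onto $\mathcal H_c$ preserves the norm of $\phi^*_{\mu_0,p}$. Hence $\phi^*_{\mu_0,p}\in\mathcal H_c$.

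Let $u\in\mathcal H_0$ be orthogonal to all compactly supported elements, and put $\psi=(u,0,\dots,0)$. Then $\mathbb E_{\mu_0}[\mathcal S_p\psi]=0$ for every Gaussian $\mu_0$. The function $\mathcal S_p\psi$ is continuous, and is the sum of an integrable function and one of at most linear growth. Shrinking the covariance of $\mu_0$ therefore gives $\mathcal S_p\psi\equiv0$, that is, $\partial_1(pu)=0$. Since $pu$ vanishes at infinity, $u=0$. ∎

For kernels with a spectral density there are only two possibilities.

**Proposition 3.5.** *If $k$ has a spectral density $f>0$, then $\mathcal H_c$ is either $\mathcal H$ or $\{0\}$. If $f(\xi)=f_0(|\xi|)$ with $f_0$ nonincreasing, then $\mathcal H_c=\mathcal H$ if and only if*
$$\int_1^\infty\frac{\log f_0(r)}{r^2}\,dr>-\infty.\tag{8}$$

**Remark.** *Condition (8) is the classical logarithmic integral of Paley–Wiener and Krein [11]. It holds for Matérn kernels, which meet our standing assumption when their smoothness parameter exceeds 2. For $f_0(r)=e^{-r^\alpha}$ it holds exactly when $\alpha<1$.*

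### 3.3 Freezing with Analytic Kernels

An analytic kernel has $\mathcal H_c=\{0\}$, so the limit in Theorem 3.3 is constant in time. The freezing can last far beyond any polynomial horizon.

**Theorem 3.6.** *Let $k$ be analytic, and put $T_n=\exp(n^{1/d}/\log^2n)$. For any $\delta$ and $\Psi$ there is $p\in\mathcal T$ satisfying (7) such that, for every Gaussian $\mu_0$, almost surely*
$$\sup_{t\le T_n}\mathrm{BL}(\hat\mu_t^n,\mu_0)\to0,\qquad\int_0^T\mathbb D(\hat\mu_t^n\,\|\,\nu_p)^2dt\to0\quad\text{for every fixed }T.$$

For the Gaussian and IMQ kernels we thus have
$$\lim_{t\to\infty}\lim_{n\to\infty}\hat\mu_t^n=\mu_0,\qquad\text{although}\qquad\lim_{t\to\infty}\mu_t=\nu_p.$$

**Remark.** *Liu [1] suggested estimating KL divergence by integrating the squared Stein discrepancy along the flow. Here the particle version of this estimate tends to zero on every fixed horizon, however large $\mathrm{KL}(\mu_0\,\|\,\nu_p)$ is. The empirical measures are tight, unlike those in the examples of Gorham and Mackey [12].*

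**Remark.** *For fixed $n$, the discrete algorithm converges to (1) on bounded time intervals as its step size tends to zero. The BL limits above therefore also hold for the algorithm when the step size decreases fast enough with $n$. We make no claim about a fixed step size.*

### 3.4 Conditions on the Target

The next theorem shows how far the growth assumptions of [1, 3, 4] can be relaxed for the two standard analytic kernels. Put $g_a(x)=\exp(e^{a|x|})$ for the IMQ kernel and $g_a(x)=\exp(ax^2)$ for the Gaussian kernel.

**Theorem 3.7.** *Let $k$ be the IMQ or Gaussian kernel.*

1. *If $V$ is convex, then almost surely every limit point is a weak Vlasov solution, whatever the growth of $V$.*
2. *Let $d=1$. The same holds without convexity if $V'=O(g_a)$, where $0<a<\pi$ (IMQ) or $0<a<1$ (Gaussian).*
3. *Let $d=1$ and fix a Gaussian $\mu_0$. Let $a>\pi$ (IMQ), or let $a$ be large enough depending on $\mu_0$ (Gaussian). There are $p\in\mathcal T$ with $V'=O(g_a)$ and integers $n_j\to\infty$ such that, almost surely, $\sup_{t\le T}\mathrm{BL}(\hat\mu_t^{n_j},\mu_0)\to0$ for every $T$.*

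In part 3 the Vlasov solution is not constant, since it converges to the non-Gaussian law $\nu_p$. The critical growth of the score is therefore $\exp(e^{\pi|x|})$ for IMQ, with the constant $\pi$ sharp, and $\exp(\Theta(x^2))$ for the Gaussian kernel. Part 2 uses rapidly decaying test functions, an idea that Barp et al. [13] used to study Stein discrepancies for scores of root-exponential growth.

On a domain with boundary, neither convexity nor a Matérn kernel is enough.

**Proposition 3.8.** *On $(0,\infty)$, let $p\propto xe^{-x}$ and let $\mu_0$ have density $q_0\propto xe^{-x/2}$. Suppose $k>0$. The particles stay in $(0,\infty)$ and have limit points, but no limit point satisfies (3) on any interval $[0,T]$, $T>0$.*

*Proof.* The potential $V=x-\log x$ is bounded below and blows up at $0$. So (A.1) below keeps the particles in $(0,\infty)$, and the compactness argument of Lemma 3.1 applies.

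A limit point is supported in $[0,\infty)$, so $X^v_t(0)\ge0$. By (2), $X_t^v(y)\ge e^{-L}y$ for $y>0$. Since $\mathbb E_{\mu_0}[1/y]<\infty$, dominated convergence shows that $\phi^*_{\mu_t,p}(x)$ is continuous in $(t,x)$. Integration by parts gives
$$\phi^*_{\mu_0,p}(0)=\int_0^\infty k(y,0)\,\Big(\log\frac p{q_0}\Big)'(y)\,q_0(y)\,dy=-\tfrac12\mathbb E_{\mu_0}k(y,0)<0.$$
Equation (3) would then force $X_t^v(0)<0$ for small $t>0$, a contradiction. ∎

### 3.5 Comparison with Langevin Dynamics

The targets in Theorems 3.3 and 3.6 are easy for Langevin dynamics. By the Holley–Stroock perturbation principle [14], their log-Sobolev constant is within a factor $e^\delta$ of the Gaussian one, so the KL divergence decays exponentially at nearly the Gaussian rate. A diffusing particle crosses any wall that is low. An SVGD particle can be stopped by a wall that is steep, however low it is.

## 4 Conclusion and Open Questions

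The Vlasov description of continuous time SVGD extends to all smooth targets on $\mathbb R^d$ exactly when compactly supported functions are dense in the RKHS. For analytic kernels, a convergent gradient flow and a vanishing empirical Stein discrepancy can both coexist with particles that do not move.

Several questions remain. We have not proved uniqueness of weak Vlasov solutions outside $\mathcal T$, nor found the sharp constant in Theorem 3.7 for the Gaussian kernel. It would also be useful to know whether freezing persists with moderate step sizes or with bandwidths that depend on the particles.

# Appendix

## A Large Sample Limits of SVGD Dynamics

### A.1 Proof of Lemma 3.1

The right side of (1) is locally Lipschitz. Testing the definition of $v^n_t$ against itself gives
$$\frac d{dt}\mathbb E_{\hat\mu_t^n}V=-\|v_t^n\|^2+\mathbb E_{\hat\mu_t^n}[\nabla\cdot v^n_t]\le-\tfrac12\|v^n_t\|^2+\tfrac12B^2.\tag{A.1}$$
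This proves (5), and (2) then gives global existence.

Almost surely $\hat\mu_0^n\Rightarrow\mu_0$ and $\mathbb E_{\hat\mu_0^n}V\to\mathbb E_{\mu_0}V$. So $v^n$ is bounded in each $L^2(0,T;\mathcal H)$, and a diagonal argument gives weakly convergent subsequences.

Convergence of the flows follows by a standard argument (cf. [15]). The quantity
$$\int_0^t(v_s^n-v_s)(X^v_s(x))\,ds$$
is a bounded linear function of $v^n-v$, so it tends to zero for each $(t,x)$. It is equicontinuous in $(t,x)$, so the convergence is locally uniform. Grönwall's inequality gives $X^{v^n}\to X^v$ locally uniformly. Since $\hat\mu^n_t=X_t^{v^n}\hat\mu_0^n$ and the initial measures are tight,
$$\mathrm{BL}(\hat\mu_t^n,\mu_t)\le\mathbb E_{\hat\mu_0^n}\min\big(2,|X_t^{v^n}-X_t^v|\big)+e^L\,\mathrm{BL}(\hat\mu_0^n,\mu_0)\to0$$
uniformly for $t\le T$.

If $|\nabla V||\phi|$ is bounded, then $\mathcal S_p\phi$ is bounded and continuous. For every bounded interval $I$ we can pass to the limit in
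$$\int_I\langle v^n_t,\phi\rangle dt=\int_I\mathbb E_{\hat\mu_t^n}[\mathcal S_p\phi]\,dt.\tag{A.2}$$
This gives (6). ∎

### A.2 Proof of Proposition 3.2

**Part 1.** The measure $X^v_t\mu_0$ has density
$$q_t^v(y)=q_0(y_0)\exp\Big(-\int_0^t\nabla\cdot v_s(y_s)\,ds\Big),$$
where $y_s$ is the trajectory with $y_t=y$. This density is bounded and has a finite first moment. Since $\nabla W\in L^1$, it integrates $|\nabla V|$.

Let $v,v'$ both satisfy $B\int_0^t\|\cdot\|ds\le L$, and put $\Delta=\int_0^t\|v_s-v'_s\|ds$. Trajectories of $v$ and $v'$ with a common initial or final point stay within $Be^L\Delta$ of each other. As $q_0$ is bounded and Lipschitz, $\|q_t^v-q_t^{v'}\|_\infty\le C_L\Delta$.

For $\|\phi\|\le1$, write $\mathcal S_p\phi=(-x\cdot\phi+\nabla\cdot\phi)-\nabla W\cdot\phi$. The first term has gradient at most $B(2+|x|)$, so we bound the change in its mean by comparing trajectories. The second has $L^1$ norm at most $B\|\nabla W\|_1$, so we compare densities. With $\Phi(v)_t=\phi^*_{X_t^v\mu_0,p}$, this gives
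$$\|\Phi(v)_t-\Phi(v')_t\|\le C_L\int_0^t\|v_s-v_s'\|ds.$$
Taking $v'=v1_{[0,s]}$ shows that $\Phi(v)_t$ is continuous in $t$. Picard iteration gives a unique local solution of the Vlasov equation in $\mathcal G$, which continues as long as $\int\|v_t\|dt$ is finite.

The density formula and Fubini's theorem give
$$\mathrm{KL}(\mu_t\|\nu_p)-\mathrm{KL}(\mu_0\|\nu_p)=-\int_0^t\mathbb E_{\mu_s}[\mathcal S_pv_s]ds=-\int_0^t\|v_s\|^2ds.$$
Hence $\int\|v_t\|^2dt\le\mathrm{KL}(\mu_0\|\nu_p)<\infty$, and the solution is global.

**Part 2.** The KL bound makes $\{\mu_t\}$ tight. For $h=|\nabla V|1_{\{|\nabla V|>R\}}$, the entropy inequality gives
$$a\,\mathbb E_{\mu_t}h\le\mathrm{KL}(\mu_0\|\nu_p)+\log\mathbb E_{\nu_p}e^{ah}.$$
Since $p\in\mathcal T$, all exponential moments of $|\nabla V|$ under $\nu_p$ are finite. Letting $R\to\infty$ and then $a\to\infty$ shows that $|\nabla V|$ is uniformly integrable under $\{\mu_t\}$.

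Suppose $\mu_{t_j}\Rightarrow\mu$ with $t_j\to\infty$. Since $\int_{t_j}^{t_j+1}\|v_t\|dt\to0$, there are $s_j\in[t_j,t_j+1]$ with $\|v_{s_j}\|\to0$ and, by (2), $\mu_{s_j}\Rightarrow\mu$. Therefore $\mathbb E_\mu[\mathcal S_p\phi]=0$ for all $\phi\in\mathcal H$.

Take $\hat\phi=gf$ with $g$ bounded and compactly supported. It follows that $\mathbb E_\mu[(i\xi-\nabla V)e^{i\xi\cdot x}]=0$ for all $\xi$. So $\nabla\mu+\mu\nabla V=0$ as distributions. Thus $\nabla(e^V\mu)=0$ and $\mu=\nu_p$. ∎

### A.3 Confining the Particles

A trapped particle can be pushed by other particles that are themselves pressed against walls. The following lemma handles all these forces together, through the total energy stored in the walls.

**Lemma A.1.** *Write $V=U+Z+\tilde Z$ with $C^2$ terms, where $Z,\tilde Z\ge0$ have disjoint supports. Suppose that positive constants $h,A,F,\gamma$ satisfy the following along a solution of (1) on $[0,\tau]$.*

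1. *$Z(x_0^i)=0$ for all $i$, $\tilde Z\le h/(4n)$, and $|\nabla Z|\ge AZ/h$ wherever $Z\le h/2$.*
2. *$B^2(1+|\nabla U(x_t^i)|)\le F$ for all $i$ and $t$.*
3. *At each time, the Gram matrix of the particles in $\{Z+\tilde Z>0\}$ has all eigenvalues at least $\gamma$.*
4. *$A\gamma>4n^{5/2}F$.*

*Then $Z(x_t^i)<h/2$ for all $i$ and $t\le\tau$.*

*Proof.* Put $E=\sum_i(Z+\tilde Z)(x^i_t)$ and $\lambda_i=\nabla(Z+\tilde Z)(x_t^i)$. Note that $\lambda_i=0$ wherever $Z+\tilde Z=0$. The part of $v_t^n$ due to $U$ and the repulsion has norm at most $B(1+\max_i|\nabla U(x_t^i)|)$, so it is pointwise at most $F$. With $|\lambda|^2=\sum_i|\lambda_i|^2$,
$$\dot E\le\sqrt nF|\lambda|-\frac1n\sum_{i,l}k(x_t^i,x_t^l)\,\lambda_i\cdot\lambda_l\le|\lambda|\Big(\sqrt nF-\frac\gamma n|\lambda|\Big).$$

Initially $E\le h/4$. Suppose $E$ reaches $h/2$ for the first time. Then $\sum_iZ(x^i_t)\in[h/4,h/2]$, so some particle has $h/(4n)\le Z\le h/2$. Hence $|\lambda|\ge A/(4n)$, and condition 4 gives $\dot E<0$. This is impossible at a first hitting time from below. ∎

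Our walls have the profile $\eta(s)=\exp(-s^2/(1-s^2))$ for $|s|<1$, and zero elsewhere. If $0<\eta(s)\le1/2$, then $|s|>1/2$, so $|\eta'|/\eta=2|s|/(1-s^2)^2\ge1$. Consequently, if $D$ is the signed distance to a sphere or to a point of the line, the wall $Z=Aw\,\eta(D/w)$ satisfies the gradient condition in Lemma A.1 with $h=Aw$. Its slope is at most $A\|\eta'\|_\infty$, whatever its width $w$.

Let $\mathcal N_j$ be the set of Gaussians with mean of norm at most $j$ and covariance between $I/j$ and $jI$. Every Gaussian belongs to $\mathcal N_j$ for all large $j$.

**Lemma A.2.** *Let $\mathcal B_1,\mathcal B_2,\dots$ be finite families of open balls. Suppose all the closures are disjoint and each bounded set meets finitely many of the balls. Fix integers $N_1<N_2<\cdots$, times $\tau_j$, and $\delta,\Psi$. There is $p\in\mathcal T$ satisfying (7) with the following property. For every Gaussian $\mu_0$, almost surely, for all large $j$ and all $n\le N_{j+1}$, no particle of the $n$-particle system meets the boundary of a ball of $\mathcal B_j$ during $[0,\tau_j]$.*

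*Proof.* We may assume $\delta\le1$ and $\Psi(s)\ge e^{s^2}$, so that (7) implies $p\in\mathcal T$.

Choose $R_j,\sigma_j>0$ so that, for every $\mu_0\in\mathcal N_j$, with probability at least $1-2^{-j}$, the first $N_{j+1}$ initial points have norm at most $R_j$ and are $\sigma_j$-separated. Put
$$L_j=B\sqrt{\tau_j(R_j^2+2+B^2\tau_j)}.$$
On this event, (5) and (2) show that for $n\le N_{j+1}$ and $t\le\tau_j$, the particles have norm at most $R_j+L_j$ and are $e^{-L_j}\sigma_j$-separated. This holds for every smooth $W$ with $0\le W\le1$. By compactness and strict positive definiteness, their Gram matrices have eigenvalues at least some $\gamma_j>0$ *that does not depend on $W$*.

We construct $W=\sum_jZ_j$ inductively. Put $U_j=|x|^2/2+\sum_{i<j}Z_i$ and
$$F_j=B^2\Big(1+\max_{|x|\le R_j+L_j}|\nabla U_j|\Big),\qquad A_j=\frac{5N_{j+1}^{5/2}F_j}{\gamma_j}.$$
Summing over the centers $y$ and radii $r$ of the balls in $\mathcal B_j$, define
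$$Z_j(x)=h_j\sum_{(y,r)}\eta\Big(\frac{|x-y|-r}{w_j}\Big),\qquad h_j=A_jw_j.$$
Since $A_j$ is already fixed, we can take $w_j\in(0,1)$ so small that:

- $w_j$ is less than half of every radius in $\mathcal B_j$, and less than a third of the distance from any ball of $\mathcal B_j$ to any other ball;
- $h_j\le\delta$, and $h_j\le h_{j-1}/(4N_j)$ if $j>1$;
- $\mathrm{vol}\{Z_j>0\}\cdot\Psi(A_j\|\eta'\|_\infty)\le\delta2^{-j}$;
- $N_{j+1}\,\mu_0\{Z_j>0\}\le2^{-j}$ for all $\mu_0\in\mathcal N_j$.

The walls have disjoint, locally finite supports. So $W$ is smooth and satisfies (7).

By Borel–Cantelli, for all large $j$ the event above occurs and $Z_j$ vanishes at the first $N_{j+1}$ initial points. Apply Lemma A.1 with $U=U_j$, $Z=Z_j$ and $\tilde Z=\sum_{i>j}Z_i$, noting that $\tilde Z\le h_{j+1}\le h_j/(4N_{j+1})$. The particles satisfy $Z_j<h_j/2$, whereas $Z_j=h_j$ on the boundaries of the balls. ∎

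For a time interval $I$, write $u_I^n=\int_Iv_t^n\,dt\in\mathcal H$. If some particle stays within distance $r$ of a point $y$ during $I$, then integrating (1) gives
$$|u_I^n(y)|\le r\Big(2+B\int_I\|v_t^n\|dt\Big).\tag{A.3}$$

### A.4 Proof of Theorem 3.3

Let $e_1,e_2,\dots$ be dense in the orthogonal complement of the compactly supported elements of $\mathcal H_0$. A function orthogonal to $\{k(y,\cdot):|y|>R\}$ has compact support. Hence, for every $R$, each $e_m$ lies in the closed span of this set.

We can therefore choose nonempty finite sets $Y_j$ and coefficients $c^j_{m,y}$ such that $\min_{Y_j}|y|>3+\max_{Y_{j-1}}|y|$ and
$$\Big\|e_m-\sum_{y\in Y_j}c^j_{m,y}k(y,\cdot)\Big\|\le\frac1j\qquad(m\le j).$$
Let $\mathcal B_j$ consist of the balls of radius $r_j\le1$ centered on $Y_j$. Take $r_j$ so small that their closures are disjoint and $r_j\sum_y|c^j_{m,y}|\le1/j$ for $m\le j$.

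Choose increasing $N_j$ so that, for every $\mu_0\in\mathcal N_j$, with probability at least $1-2^{-j}$, each ball of $\mathcal B_j$ contains one of the first $N_j$ initial points. Apply Lemma A.2 with $\tau_j=j$.

Fix $T$ and put $\Lambda=\sup_n\int_0^T\|v^n_t\|dt$, which is finite almost surely. For large $j$ and $N_j\le n<N_{j+1}$, each ball of $\mathcal B_j$ holds a particle throughout $[0,T]$. By (A.3), every coordinate $u$ of $u_I^n$, for $I\subseteq[0,T]$, satisfies
$$|\langle u,e_m\rangle|\le\frac{\Lambda}{j}+\frac{2+B\Lambda}j\qquad(m\le j).$$
Every limit point thus has $v_t\in\mathcal H_c$ for a.e. $t$.

Identity (6) holds for compactly supported $\phi$. It extends by continuity to $\mathcal H_c$, because $\mathbb E_{\mu_t}|\nabla V|<\infty$. So every limit point solves the Vlasov equation in $\mathcal H_c$. That solution is unique by Proposition 3.2, so the whole sequence converges. ∎

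### A.5 Proof of Proposition 3.5

If $u\in\mathcal H_0$ is nonzero and compactly supported, then $\hat u$ is entire and hence nonzero a.e. By (4), $\mathcal H_c=\mathcal H$.

For the criterion we use two classical facts [11].

- A nonzero entire function $G$ of exponential type that is bounded on $\mathbb R$ satisfies $\int_{\mathbb R}\big|\log|G(r)|\big|(1+r^2)^{-1}dr<\infty$.
- If $\psi\ge0$ is nondecreasing and $\int_1^\infty\psi(r)r^{-2}dr<\infty$, then some nonzero real $g\in C_c(\mathbb R)$ satisfies $|\hat g(s)|\le e^{-\psi(|s|)}$.

Suppose $u$ as above exists. For a.e. unit vector $\theta$, the function $G(r)=\hat u(r\theta)$ is not identically zero, and $\int_1^\infty|G|^2/f_0\,dr<\infty$. Since $-\log f_0\le|G|^2/f_0-2\log|G|$, the first fact gives (8).

Conversely, assume (8) and apply the second fact with
$$\psi(r)=\tfrac12\log_+\frac1{f_0(\sqrt d\,r)}+d\log(1+r).$$
The compactly supported function $u(x)=\prod_ig(x_i)$ satisfies
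$$|\hat u(\xi)|^2\le e^{-2\psi(|\xi|/\sqrt d)}\le f(\xi)\,(1+|\xi|/\sqrt d)^{-2d}.$$
So $u\in\mathcal H_0$. ∎

### A.6 Proof of Theorem 3.6

We use Lemma 1 of Madych and Nelson [16], which provides $\kappa=\kappa(d)\ge1$ with the following property. Divide a cube $Q$ into $J^d$ congruent subcubes, and let $Y$ consist of one point from each. If $J\ge\kappa(m+1)$, then every polynomial $P$ of degree at most $m$ satisfies $\sup_Q|P|\le e^{2d\kappa(m+1)}\sup_Y|P|$.

**Lemma A.3.** *Let $k$ be analytic. There are $s,\theta\in(0,1)$, $C<\infty$, and $c_R>0$ for each $R$, such that the following holds. Divide a cube of side $s$ and center $z$ into $J^d$ congruent subcubes, with $J\ge\kappa$. If $u\in\mathcal H_0$ has $\|u\|\le1$ and each subcube contains a point where $|u|\le\theta^J$, then $|u(x)|\le Ce^{-c_RJ}$ for $|x-z|\le R$.*

*Proof.* Choose $s<1$ with $\theta:=s\sqrt d/\rho\le e^{-2d\kappa-1}$, and put $m+1=\lfloor J/\kappa\rfloor$. By Cauchy's estimates along lines through $z$, the Taylor polynomial of $u$ of degree $m$ approximates $u$ on the cube within $M\theta^{m+1}$. The polynomial inequality then gives $|u|\le(2M+1)e^{-(m+1)}$ on the cube.

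For a real unit vector $e$, the function $\zeta\mapsto u(z+\zeta e)$ is bounded by $M$ on the strip $|\mathrm{Im}\,\zeta|<\rho$, and obeys the preceding bound on $[-s/2,s/2]$. The harmonic measure of this segment in the slit strip is at least some $\omega_R>0$ on $[-R,R]$. The two-constants theorem gives $|u(z+te)|\le(2M+1)e^{-\omega_R(m+1)}$ for $|t|\le R$. ∎

**The target.** Let $Q_j$ be the cube of side $s$ centered at $(3j,0,\dots,0)$. Let $b_j>0$ be a lower bound on $Q_j$ for the densities in $\mathcal N_j$. Let $c>0$ be half the volume fraction covered by the unit balls centered on $4\mathbb Z^d$.

Put $J_n=\lfloor n^{1/d}/(\log n)^{3/2}\rfloor$. Then $n/J_n^d\ge(\log n)^{3/2}$ for large $n$, and $J_n/\log T_n\to\infty$. So we can choose increasing $N_j$ such that, for all $n\ge N_j$,
$$J_n\ge\kappa,\qquad J_n^d\exp\big(-cb_jn(s/J_n)^d\big)\le n^{-2},\qquad e^{-c_{4j+1}J_n}\le T_n^{-5}.$$

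Let $\mathcal B_j$ consist of the balls of radius $r_j<1/2$ centered on $4r_j\mathbb Z^d\cap Q_j$. Take $r_j$ so small that, for all $N_j\le n<N_{j+1}$, these balls cover at least a fraction $c$ of each of the $J_n^d$ subcubes of $Q_j$, and $2r_j(2+B)\le\theta^{J_n}$. Apply Lemma A.2 with $\tau_j=\max_{N_j\le n<N_{j+1}}T_n$.

**Freezing.** Define $j=j(n)$ by $N_j\le n<N_{j+1}$. By Borel–Cantelli, for all large $n$, each subcube contains an initial point $y$ that lies in a ball of $\mathcal B_j$. That particle stays within $2r_j$ of $y$ until time $T_n$.

By (5), $\int_0^{T_n}\|v_t^n\|dt\le\Lambda:=C_0T_n$, where $C_0\ge1$ is random but independent of $n$. For any interval $I\subseteq[0,T_n]$, (A.3) gives $|u_I^n(y)|\le\Lambda\theta^{J_n}$ at these points. Applying Lemma A.3 to the coordinates of $u^n_I/\Lambda$ yields
$$\sup_{|x|\le j+1}|u_I^n(x)|\le C_1T_n^{-4}.\tag{A.4}$$

Split $[0,T_n]$ into $K=\lceil T_n^3\rceil$ intervals, on each of which $\int\|v^n_t\|dt\le\Lambda/K$. Consider a trajectory that is at a point $x$ with $|x|\le j+1$ when one of these intervals begins. It stays within $B\Lambda/K$ of $x$ during that interval. Comparing its velocity with $v^n_t(x)$ and using (A.4), it in fact stays within $C_1T_n^{-4}+(B\Lambda/K)^2$ of $x$.

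The sum of these bounds over all $K$ intervals is at most $C_2/T_n$, which is less than $1$ for large $n$. By induction over the intervals, every particle starting in $\{|x|\le j\}$ moves by at most $C_2/T_n$. Hence
$$\sup_{t\le T_n}\mathrm{BL}(\hat\mu_t^n,\mu_0)\le\frac{C_2}{T_n}+2\hat\mu_0^n\{|x|>j\}+\mathrm{BL}(\hat\mu_0^n,\mu_0)\to0.$$

**Stein discrepancy.** Integrating (A.1) gives
$$\int_0^T\|v_t^n\|^2dt=\mathbb E_{\hat\mu_0^n}V-\mathbb E_{\hat\mu_T^n}V+\int_0^T\mathbb E_{\hat\mu_t^n}[\nabla\cdot v_t^n]\,dt.$$
Since $\hat\mu_T^n\Rightarrow\mu_0$ and $V\ge0$, the first difference has nonpositive limit superior. The last integral differs from $\mathbb E_{\mu_0}[\nabla\cdot u^n_{[0,T]}]$ by at most
$$B\sup_{t\le T}\mathrm{BL}(\hat\mu^n_t,\mu_0)\int_0^T\|v_t^n\|dt\to0.$$
Finally, $u^n_{[0,T]}$ is bounded in $\mathcal H$ and tends to zero pointwise by (A.4). It therefore tends to zero weakly, and $\mathbb E_{\mu_0}[\nabla\cdot u^n_{[0,T]}]\to0$. ∎

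### A.7 Proof of Theorem 3.7

By the spectral bounds of Section 2, both RKHSs contain every polynomial multiple of $e^{-b|x|^2}$ with $0<b<1$.

**Part 1.** Convexity gives $V(e)\ge V(x)+\nabla V(x)\cdot(e-x)$ for all unit vectors $e$. Taking $e$ parallel to $\nabla V(x)$ shows that $|\nabla V(x)|\le x\cdot\nabla V(x)+C$. With $\psi(x)=xe^{-|x|^2/4}\in\mathcal H$,
$$\mathbb E_{\hat\mu^n_t}\big[|\nabla V|e^{-|x|^2/4}\big]\le C+\mathbb E_{\hat\mu_t^n}[\nabla\cdot\psi]-\langle v_t^n,\psi\rangle\le C'(1+\|v_t^n\|).$$
The integral of the left side over $[0,T]$ is thus bounded uniformly in $n$. By Fatou's lemma, it is also finite for every limit point.

Let $\phi$ be a constant vector times $e^{-|x-y|^2/2}$. Then $|\phi|e^{|x|^2/4}\to0$ at infinity. So the contribution of $\{|x|>R\}$ to the right side of (A.2) tends to zero as $R\to\infty$, uniformly in $n$. We may therefore pass to the limit and obtain (6). These $\phi$ span a dense subspace by (4).

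**Part 2.** For the Gaussian kernel, take $u(x)=e^{-bx^2}$ with $a<b<1$. For IMQ, take $u(x)=\exp(-\cosh bx)$ with $a<b<\pi$. In the latter case, shifting the contour gives $\hat u(\xi)=O(e^{-y|\xi|})$ for every $y<\pi/(2b)$. We may take $y>1/2$, so $\int|\hat u|^2/f<\infty$.

In both cases $u\in\mathcal H_0$, and $\hat u$ is entire and not identically zero. Every translate of $u$ has a bounded product with $V'$. Now apply (4) and Lemma 3.1.

**Part 3.** For large $R$, define a set $Y$ of $m$ equally spaced points and a scale $\ell$ as follows.

- For IMQ, fix $b\in(\pi,a)$. Put $\ell=e^{bR}$, $m=\lceil\ell\rceil$ and $Y=\{R+l/m:1\le l\le m\}$.
- For the Gaussian kernel, put $\ell=R^2$, $m=\lceil200R^2\rceil$ and $Y=\{R+lR/m:1\le l\le m\}$.

The constants $C$ and $C_1$ below do not depend on $R$.

*Approximation from $Y$.* Let $P_R(x)$ be the distance in $\mathcal H_0$ from $k(x,\cdot)$ to the span of $\{k(y,\cdot):y\in Y\}$. It equals the supremum of $|u(x)|$ over $\|u\|\le1$ with $u|_Y=0$.

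Divide such a $u$ by the factors $\tanh(\pi(z-y)/(4\rho))$, $y\in Y$, which have modulus one on the boundary of the strip $|\mathrm{Im}\,z|<\rho$. The maximum principle for bounded functions on a strip, together with $\tanh t\le\exp(-e^{-2t})$ for $t\ge0$, gives
$$P_R(x)\le M\exp\Big(-\sum_{y\in Y}e^{-\pi|x-y|/(2\rho)}\Big).$$
For IMQ, choose $\rho<1/2$ with $\pi/(2\rho)<b$, so that the sum tends to infinity with $R$. For the Gaussian kernel, take $\rho=R$ and $M=e^{R^2}$. For $|x|\le R$ the bound is then at most $\exp((1-200e^{-3\pi/2})R^2)$, and $200e^{-3\pi/2}>1$. In both cases $P_R(x)\to0$ for each $x$.

If $\Delta$ is the spacing of $Y$, Parseval's identity on $[-\pi/\Delta,\pi/\Delta]$ bounds the eigenvalues of the Gram matrix of $Y$ below by
$$\frac{2\pi}\Delta\inf_{|\xi|\le\pi/\Delta}f(\xi)\ \ge\ \gamma:=e^{-C\ell}.$$
The projection of $k(x,\cdot)$ onto the span has norm at most one, so its coefficients have absolute sum at most $\sqrt{m/\gamma}$. Therefore
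$$|u(x)|\le P_R(x)\|u\|+\sqrt{m/\gamma}\,\max_Y|u|\qquad(u\in\mathcal H_0).\tag{A.5}$$

*Sample size.* Put $r=R^{-1}\sqrt{\gamma/m}$ and $n=\lceil e^{C_1\ell}\rceil$. Both $r$ and the density of $\mu_0$ on $[0,2R+1]$ are at least $e^{-C\ell}$. So for $C_1$ large, the following event has probability tending to one as $R\to\infty$: the first $n$ initial points lie in $[-n,n]$, and each interval $(y-r,y)$ and $(y,y+r)$, $y\in Y$, contains one of them.

*The target.* We choose $R_j$ inductively, and use the subscript $j$ for the associated quantities. Put $L_j=B\sqrt{j(n_j^2+2+B^2j)}$. Take $R_j\ge j$ so large that the event above has probability at least $1-2^{-j}$. For $j>1$, require also that $R_j$ exceed $2R_{j-1}+n_{j-1}+L_{j-1}+3$ and the slopes of all earlier walls.

Choose $\sigma_j>0$ so that the first $n_j$ initial points are $\sigma_j$-separated with probability at least $1-2^{-j}$. Put
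$$F_j=B^2(1+n_j+L_j+R_j),\qquad A_j=\frac{10n_j^{5/2}F_j}{\gamma_j},\qquad Z_j(x)=A_jw_j\sum_{y\in Y_j}\eta\Big(\frac{x-y}{w_j}\Big).$$
Take $w_j\in(0,1)$ so small that:

- the walls have disjoint supports, $A_jw_j\le1$, and $2w_j<e^{-L_j}\sigma_j$;
- moving each point of $Y_j$ by at most $w_j$ leaves the Gram eigenvalues at least $\gamma_j/2$;
- $n_j\,\mu_0\{Z_j>0\}\le2^{-j}$ and $\int_{\{Z_j>0\}}e^{|Z_j'|^2}dx\le2^{-j}$.

Then $W=\sum_jZ_j$ defines a target in $\mathcal T$ with $0\le W\le1$. On the support of $Z_j$ we have $x\ge R_j-1$ and $|W'|\le A_j\|\eta'\|_\infty\le e^{C\ell_j}$. This gives $V'=O(g_a)$ in both cases.

*Freezing.* Almost surely, for all large $j$, the two events above occur and no initial point of the $n_j$-particle system lies in $\{Z_j>0\}$. By (5) and (2), up to time $j$ its particles stay in $[-n_j-L_j,n_j+L_j]$, which meets no later wall. They also stay $e^{-L_j}\sigma_j$-separated, so each wall of $Z_j$ contains at most one particle at a time.

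Lemma A.1 therefore applies with $Z=Z_j$, $\tilde Z=0$, $U=V-Z_j$ and eigenvalue bound $\gamma_j/2$. So no particle reaches a point of $Y_j$ by time $j$.

Fix $T$ and $y\in Y_j$, with $j\ge T$. Particles starting in $(y-r_j,y)$ and $(y,y+r_j)$ remain on opposite sides of $y$. By (5), the law of large numbers and (2), their distance on $[0,T]$ is at most $C_Tr_j$, where $C_T$ is random but independent of $j$. So both stay within $C_Tr_j$ of $y$.

Combining (A.3) and (A.5), for every $x$ and every interval $I\subseteq[0,T]$,
$$|u_I^{n_j}(x)|\le C_T'\big(P_{R_j}(x)+R_j^{-1}\big)\to0.$$
Every limit point along $(n_j)$ thus has $v=0$, and Lemma 3.1 completes the proof. ∎
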